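\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\p}{{\rm P}}
\newcommand{\np}{{\rm NP}}
\newcommand{\nc}{{\rm NC}}
\newcommand{\E}{\mathcal{E}}

\begin{document}

\title{A Short Proof of \p-Hardness for Seven\\ Approval-Based Committee Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many Approval-Based Committee (ABC) rules build their outcome one candidate at a
time. Fitzsimmons, Hassan, and Hemaspaandra proved that seven such rules,
including the Method of Equal Shares, are \p-hard to compute, and so have no
efficient parallel algorithm unless $\p = \nc$. We give a simpler proof of their
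theorem. One collection of votes, built from an arbitrary graph, serves for the
five rules that add candidates, and changing its singleton votes handles the two
rules that remove candidates. On our instances Greedy Monroe coincides with
sequential Chamberlin-Courant, and the Method of Equal Shares follows sequential
Phragm\'en round by round. No ties occur, and one argument covers Equal Shares
both with and without completion by sequential Phragm\'en.
\end{abstract}

\section{Introduction and Related Work}

In an approval-based committee (ABC) election, voters name the candidates they
find acceptable, and a rule selects a prescribed number of winners. Most of the
standard polynomial-time rules work in rounds, with each choice depending on the
earlier ones. For large elections one would like to distribute this work, and
\citet[Question Q20]{ls} asked for which rules that is possible.

\citet{fhh} answered the question by proving seven rules \p-hard. Theirs is the
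only earlier proof of this result that we know of. Apart from an introductory
reduction for seq-CC, they start from the Lexicographically First Maximal
Independent Set problem (LFMIS) on 3-regular graphs, whose hardness they derive,
using gadgets, from a theorem of \citet{miyano} on graphs of degree at most
three. They then give seven reductions from this problem. These share a pattern,
but each has its own multiplicities and its own analysis. Three are for the
Method of Equal Shares (MES): one for its first phase, one for the first phase
without ties, and one, with 13-vertex tree gadgets, for the two-phase rule. Their
paper also has positive results on restricted domains, which we do not revisit.

We keep their pattern: vertices become candidates, edges become blocks of votes,
singleton votes encode the order of the vertices, and extra candidates absorb the
spare seats. The idea of making the Monroe quota too large to matter is also
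theirs. Compensating for unequal degrees with additional votes is a device from
the \np-hardness proof of \citet{aziz}, and \citet[Proposition~3.1]{jf} do it with
singleton votes, as we will.

Links between MES and seq-Phragm\'en have been used before as well. \citet{jf}
transfer hardness from seq-Phragm\'en to two-phase MES by adding so many empty
votes that the first phase elects nobody. \citet[Appendix~B.3]{bdlm} show that
the two rules agree if all votes have size at most two and all candidates have
the same number of approvals, at most the number of voters per seat. Neither fact
gives hardness of the first phase without ties, and we prove the agreement that
we need directly.

The result and the simplifications are as follows.

\smallskip\noindent
\textbf{Inherently sequential ABC rules.}
We prove the main theorem of \citet{fhh}, including their extensions to infinite
families of Thiele methods and to elections without ties.

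\begin{theorem}\label{thm:main}
For each rule below, deciding whether a given candidate belongs to the winning
committee is \p-hard, even when every vote has size one or two and tie-breaking
is never invoked.
\begin{enumerate}
\item seq-$w$-Thiele and rev-seq-$w$-Thiele, for every fixed nondecreasing $w$
with $w(0)=0$, $w(1)=1$, and $w(2)=1+\epsilon$, where $\epsilon\in[0,1)$ is
rational. This includes seq-CC, seq-PAV, rev-seq-CC, and rev-seq-PAV.
\item Greedy Monroe.
\item seq-Phragm\'en.
\item The first phase of MES, and MES completed by seq-Phragm\'en.
\end{enumerate}
\end{theorem}

\noindent
For completed MES this is slightly more than they state, since their reduction
for that rule uses ties.

\smallskip\noindent
\textbf{A simpler proof.}
We reduce from LFMIS on arbitrary graphs, so neither Miyano's theorem nor any
graph gadget is needed. We compare scores only for the Thiele methods and
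seq-Phragm\'en, each time against a single threshold. Greedy Monroe then turns out
to be seq-CC. The three reductions for MES are replaced by a count of the voters
and one identity: when payments equal loads, a candidate is affordable in MES
exactly if its Phragm\'en load is at most a voter's initial budget.

\section{Preliminaries}

\subsection{Approval-Based Committee (ABC) Rules}

An election $(C,V,k)$ has candidates $C$, a list $V$ of $n$ votes, each a subset
of $C$, and a committee size $k$. We write $N(c)$ for the set of voters who
approve $c$, and call them the voters of $c$. Each rule is defined where it is
treated, in the form used by \citet{ls} and \citet{fhh}. The rules break ties
lexicographically, but our elections will never require this.

\subsection{Computational Complexity}

Hardness is with respect to logspace many-one reductions. A \p-hard problem is
called inherently sequential because, unless $\p=\nc$, polynomially many
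processors cannot solve it in polylogarithmic time. Computing a committee reveals
its members, so Theorem~\ref{thm:main} gives this conclusion for computing the
winning committee too. We use one outside result: the following problem is
\p-complete (\citealp{cook}; see also \citealp{ghr}).

\begin{problem}[LFMIS]
The input is a simple undirected graph $G$ on vertices $1,\ldots,m$ and a vertex
$v$. For as long as possible, pick the least vertex that is neither picked nor
adjacent to a picked vertex. The resulting set is the LFMIS of $G$. Does it
contain $v$?
\end{problem}

This is circuit evaluation in another notation. If we number the gates of a NOR
circuit in topological order and join each gate to its inputs, then the LFMIS is
the set of true gates (a gate without inputs is the constant true). As \p\ is
closed under complement, the complement of LFMIS is also \p-complete.

\section{Inherently Sequential ABC Rules}

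We first describe the election and what we want each rule to do on it. For a
Thiele method, fix an integer $p\geq 2$ such that $\epsilon p$ is an integer.
Then $(1-\epsilon)p\geq 1$. For the other rules let $p=2$, a value that also
works for CC and PAV.

\begin{definition}[The election $\E$]
Given an LFMIS instance $(G,v)$ with $m$ vertices, let
\[ k = 8pm^2, \qquad t = m+k, \qquad q = pmt. \]
The candidates are the vertices $1,\ldots,m$ of $G$ and $k$ new isolated vertices
$m+1,\ldots,t$. For each edge $\{a,b\}$ there are $pt$ votes $\{a,b\}$. For each
candidate $c$ there are as many votes $\{c\}$ as are needed to make
\[ \|N(c)\| = q+t-c. \]
The committee size is $k$.
\end{definition}

A candidate occurs in at most $(m-1)pt<q$ edge votes, so $\E$ is well defined.
All multiplicities are polynomial in $m$, so $\E$ can be written down in
logarithmic space using a constant number of counters. The number $\|N(c)\|$
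strictly decreases with $c$, and
\begin{equation}\label{eq:support}
q \;\leq\; \|N(c)\| \;<\; q+t \;\leq\; 2q.
\end{equation}
The $k$ new candidates have $kq+k(k-1)/2$ voters in total. There are at most
$2qm = 2pm^2t \leq 4pm^2k = k^2/2$ other voters, which is the reason for our
choice of $k$. Hence
\begin{equation}\label{eq:quota}
q \;\leq\; n/k \;\leq\; q+k \;=\; \|N(m)\|.
\end{equation}

In each round a rule \emph{picks} a candidate, meaning that it elects the
candidate or, for a reverse rule, removes it. An unpicked candidate is
\emph{blocked} if it has a picked neighbor, and \emph{free} otherwise. No voter
of a free candidate approves a picked candidate. Since there are $k$ new isolated
vertices, a free candidate exists before each of the first $k$ rounds. Call a
round \emph{faithful} if the least free candidate is the rule's unique best
choice.

\begin{observation}\label{obs:faithful}
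Suppose that all rounds of a run are faithful. If no vertex of $G$ is free at the
end, then the picked vertices of $G$ form its LFMIS. In particular, this holds if
the run has at least $m$ rounds.
\end{observation}
\begin{proof}
The vertices of $G$ precede the new ones. So the run carries out the definition
of the LFMIS until $G$ has no free vertex, which takes at most $m$ rounds. The
unpicked vertices of $G$ are then blocked forever.
\end{proof}

To prove Theorem~\ref{thm:main}, it now suffices to show that each rule makes
such a run. Whether $v$ is picked then answers the LFMIS instance, and faithful
rounds have no ties between best candidates.

\subsection{Sequential Thiele Methods}

\begin{definition}[seq-$w$-Thiele and rev-seq-$w$-Thiele]
The score of $W\subseteq C$ is $\sum_{A\in V} w(\|A\cap W\|)$. The rule
seq-$w$-Thiele starts from $W=\emptyset$ and in each round adds the candidate
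with the largest gain in score. The rule rev-seq-$w$-Thiele starts from $W=C$ and
in each round removes the candidate with the smallest loss in score. Both stop
when $\|W\|=k$.
\end{definition}

Chamberlin-Courant (CC) has $w(x)=\min(1,x)$, so $\epsilon=0$. Proportional
Approval Voting (PAV) has $w(x)=\sum_{j=1}^{x}1/j$, so $\epsilon=1/2$. In the next
two proofs, $b(c)$ is the current number of picked neighbors of $c$.

\begin{theorem}\label{thm:thiele}
For $w$ as in Theorem~\ref{thm:main}, seq-$w$-Thiele is \p-hard, even without
ties.
\end{theorem}
\begin{proof}
Run the rule on $\E$. When $c$ is added, each of its voters contributes $1$ to
the gain, except for the $pt\,b(c)$ voters shared with picked neighbors, who
contribute $\epsilon$. So the gain is
\[ \|N(c)\| - (1-\epsilon)pt\,b(c). \]
By~\eqref{eq:support}, this is less than $q$ if $c$ is blocked. If $c$ is free, it
equals $\|N(c)\|$, which is at least $q$ and strictly decreasing in $c$. Thus all
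$k$ rounds are faithful.
\end{proof}

\begin{theorem}
For $w$ as in Theorem~\ref{thm:main}, rev-seq-$w$-Thiele is \p-hard, even without
ties.
\end{theorem}
\begin{proof}
In $\E$, change the number of votes $\{c\}$ to the positive integer
$q+c-\epsilon pt\deg(c)$, for every $c$. This is still a logspace construction.
When $c$ is removed, each vote $\{c\}$ loses $1$. A vote $\{a,c\}$ loses
$\epsilon$ if $a$ is still present and $1$ otherwise. So the loss is
\[ q + c + (1-\epsilon)pt\,b(c). \]
This exceeds $q+t$ if $c$ is blocked, and equals $q+c\leq q+t$ if $c$ is free.
Thus all $t-k=m$ rounds are faithful, and $v$ stays in the committee exactly if
it is not in the LFMIS. This is a reduction from the complement of LFMIS.
\end{proof}

\subsection{Greedy Monroe}

\begin{definition}[Greedy Monroe]
Initially all voters are unrepresented. Each of the $k$ rounds elects the
unelected candidate with the most unrepresented voters. These voters become
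represented, except that if their number exceeds the round's quota, only as many
as the quota do. The quota is $\lceil n/k\rceil$ in the first $n \bmod k$ rounds
and $\lfloor n/k\rfloor$ afterward.
\end{definition}

\begin{theorem}
Greedy Monroe is \p-hard, even without ties.
\end{theorem}
\begin{proof}
Use the candidates and votes of $\E$ with committee size $m$.
By~\eqref{eq:quota}, $n/m\geq kq/m\geq 2q$, so every quota is at least $2q$.
By~\eqref{eq:support}, no quota is ever exceeded, and no choice among voters
arises. A voter is therefore unrepresented exactly if they approve no elected
candidate. So the rule maximizes the same quantity as seq-CC, and its $m$ rounds
are faithful by the proof of Theorem~\ref{thm:thiele}.
\end{proof}

\subsection{seq-Phragm\'en}

\begin{definition}[seq-Phragm\'en]
Each voter $i$ has a load $y(i)$, initially $0$. Each of the $k$ rounds elects the
unelected candidate $c$ that minimizes
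\[ \ell(c) = \frac{1+\sum_{i\in N(c)} y(i)}{\|N(c)\|}, \]
and sets the load of every voter of $c$ to this value.
\end{definition}

\begin{theorem}\label{thm:phragmen}
seq-Phragm\'en is \p-hard, even without ties.
\end{theorem}
\begin{proof}
Consider a round of the run on $\E$, and assume inductively that all earlier
rounds were faithful. The elected candidates then have pairwise disjoint sets of
voters. So each voter of an elected candidate $a$ has load $1/\|N(a)\|>1/(2q)$,
and all other voters have load $0$. A blocked candidate has at least $pt\geq 2t$
voters of the first kind, and a free candidate has none. By~\eqref{eq:support},
\begin{equation}\label{eq:load}
\ell(c)=\frac{1}{\|N(c)\|}\leq\frac1q \ \text{ if $c$ is free,}
\qquad
\ell(c)>\frac{1+t/q}{q+t}=\frac1q \ \text{ if $c$ is blocked.}
\end{equation}
The least free candidate is thus the unique minimizer of $\ell$, and all $k$
rounds are faithful.
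\end{proof}

\subsection{Method of Equal Shares}

In MES~\citep{ps}, a seat costs one unit of money, and the money for $k$ seats is
divided evenly among the voters in advance.

\begin{definition}[MES]
Each voter $i$ has a budget $x(i)$, initially $k/n$. An unelected candidate $c$ is
affordable if $\sum_{i\in N(c)}x(i)\geq 1$, and its price $\rho_c$ is then the
least $\rho$ with $\sum_{i\in N(c)}\min(x(i),\rho)=1$. Each round of the first
phase elects the affordable candidate $c$ of least price, and each $i\in N(c)$
pays $\min(x(i),\rho_c)$. The phase ends when no candidate is affordable, which
happens after at most $k$ rounds. The completed rule fills any remaining seats by
seq-Phragm\'en, started from the loads $-x(i)$.
\end{definition}

\begin{theorem}
The first phase of MES and MES completed by seq-Phragm\'en are both \p-hard, even
without ties.
\end{theorem}
\begin{proof}
Run MES and seq-Phragm\'en side by side on $\E$. We show by induction that,
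throughout the first phase, they elect the same candidates and
\begin{equation}\label{eq:invariant}
x(i) = k/n - y(i) \quad\text{for every voter } i.
\end{equation}
This is true at the start. If it is true with fewer than $k$ candidates elected,
then every unelected $c$ satisfies
\[ \sum_{i\in N(c)} x(i) \;=\; 1+\|N(c)\|\,\bigl(k/n-\ell(c)\bigr), \]
so \emph{$c$ is affordable if and only if $\ell(c)\leq k/n$}. Since $k/n\leq 1/q$
by~\eqref{eq:quota}, an affordable $c$ is free by~\eqref{eq:load}. Its voters
therefore all have their full budget, and $\rho_c=1/\|N(c)\|=\ell(c)$.
Consequently, if any candidate is affordable, then the unique minimizer $c$ of
$\ell$ is affordable and is the unique choice of MES. The budgets of its voters
fall by $\ell(c)$ while their loads rise from $0$ to $\ell(c)$, which completes
the induction.

The rounds of the first phase are thus faithful. A free vertex $c$ of $G$ has
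$\ell(c)\leq 1/\|N(m)\|\leq k/n$ by~\eqref{eq:load} and~\eqref{eq:quota}, and so
is affordable. Hence the first phase cannot end while $G$ has a free vertex, and
Observation~\ref{obs:faithful} applies to it.

By~\eqref{eq:invariant}, the second phase starts from the current loads of
seq-Phragm\'en, each lowered by $k/n$. Lowering all loads by a constant lowers
every $\ell(c)$, and hence all later loads, by that same constant, and changes no
comparison. So the second phase finishes the run of seq-Phragm\'en, and all $k$
rounds of the completed rule are faithful.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{example}
Let $G$ have edges $\{1,2\}$ and $\{2,3\}$, so that its LFMIS is $\{1,3\}$. With
$p=2$ we get $k=144$, $t=147$, and $q=882$, and the candidates have
$1028,1027,\ldots,882$ voters. Electing candidate $1$ lowers the seq-PAV gain of
candidate $2$ from $1027$ to $880<q$. The rules seq-CC, seq-PAV, and
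seq-Phragm\'en all elect $1,3,4,\ldots,145$, in this order. Here
$n/k\approx 970.8$, so the first phase of MES follows this list up to candidate
$58$, who has $971$ voters, and the second phase elects the rest of it.
\end{example}

\section{Conclusion and Future Work}

The seven rules are \p-hard for a common reason. When candidates start with
nearly equal scores, each rule avoids those that share a large block of voters
with an earlier pick, and so computes a greedy independent set. Any other rule
whose $k$ rounds on $\E$ are faithful is \p-hard by the same reduction. Our
treatment of the second phase of MES is specific to seq-Phragm\'en, and a natural
next step is to look for equally short tie-free proofs for other completions.

\begin{thebibliography}{9}

\bibitem[Aziz et~al.(2015)]{aziz}
H.~Aziz, S.~Gaspers, J.~Gudmundsson, S.~Mackenzie, N.~Mattei, and T.~Walsh.
Computational aspects of multi-winner approval voting.
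In \emph{Proceedings of AAMAS}, 2015. arXiv:1407.3247.

\bibitem[Bullinger et~al.(2024)]{bdlm}
M.~Bullinger, C.~Dong, P.~Lederer, and C.~Mehler.
Participation incentives in approval-based committee elections.
In \emph{Proceedings of AAAI}, 2024. Full version: arXiv:2312.08798.

\bibitem[Cook(1985)]{cook}
S.~Cook.
A taxonomy of problems with fast parallel algorithms.
\emph{Information and Control}, 64:2--22, 1985.

\bibitem[Fitzsimmons et~al.(2025)]{fhh}
Z.~Fitzsimmons, Z.~R. Hassan, and E.~Hemaspaandra.
On the parallelizability of approval-based committee rules.
arXiv:2501.15006, version dated August 4, 2025.

\bibitem[Greenlaw et~al.(1995)]{ghr}
R.~Greenlaw, H.~J. Hoover, and W.~L. Ruzzo.
\emph{Limits to Parallel Computation: P-Completeness Theory}.
Oxford University Press, 1995.

\bibitem[Janeczko and Faliszewski(2023)]{jf}
{\L}.~Janeczko and P.~Faliszewski.
Ties in multiwinner approval voting.
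In \emph{Proceedings of IJCAI}, 2023. Full version: arXiv:2305.01769.

\bibitem[Lackner and Skowron(2023)]{ls}
M.~Lackner and P.~Skowron.
\emph{Multi-Winner Voting with Approval Preferences}.
Springer, 2023.

\bibitem[Miyano(1989)]{miyano}
S.~Miyano.
The lexicographically first maximal subgraph problems: P-completeness and NC
algorithms.
\emph{Mathematical Systems Theory}, 22:47--73, 1989.

\bibitem[Peters and Skowron(2020)]{ps}
D.~Peters and P.~Skowron.
Proportionality and the limits of welfarism.
In \emph{Proceedings of EC}, 2020.

\end{thebibliography}

\end{document}
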